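# Age of Information Thresholds under Blocking and the Exact Cost of Decoupling in Spectrum Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Secondary User (SU) may transmit on at most $L$ of $N$ channels per slot. It earns one unit per packet and pays $\gamma\ge0$ per collision with a Primary User (PU). Occupancies are independent two-state Markov chains with known parameters and nonnegative correlation, observed only through error-free acknowledgments. Nam, Tripathi and Love solve a decoupled relaxation of this problem, for symmetric chains, by thresholds on the Age of Information (AoI). We determine exactly how much the relaxation can overestimate the optimum. First, we show that an AoI threshold policy minimizes collisions at a prescribed transmission probability even when an arbitrary set of slots is blocked. Second, we combine these policies into a feasible policy whose long-run reward, normalized by $L$, is within

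$$\delta(N,L)=\binom NL\Big(\frac LN\Big)^{L}\Big(1-\frac LN\Big)^{N-L+1}<\frac1{\sqrt{2\pi L}}$$

of the relaxed bound. Over our class of channels, this additive constant is best possible for every $N$, $L$ and $\gamma$. When $N=2L$, it is best possible already for symmetric channels. Finally, for $L=1$ and $\gamma=0$, the worst-case ratio of the optimum to the relaxed bound is exactly $1-1/e$.

## I. Introduction

In a shared band, a low-priority user must find transmission opportunities without disturbing the incumbent. If it learns about a channel only by transmitting on it, each attempt both risks a collision and refreshes its information. Nam, Tripathi and Love [1] study this trade-off for symmetric Markov channels. They relax the per-slot access constraint to a time average, which decouples the channels [1, Thm. 1]. They solve each decoupled problem by an AoI threshold [1, Thm. 2] and derive a Whittle index [1, Thm. 3].

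These theorems concern the relaxation, and performance under the true constraint is assessed in [1] by simulation. Under that constraint a channel is sometimes *blocked*: its policy asks to transmit, but the budget is exhausted. The SU then loses an observation as well as a possible packet. On a slowly varying channel, the missing observation can affect decisions for a long time.

We show that a moving AoI threshold absorbs this effect, so that on average each blocked request costs at most one packet. This gives a guarantee for the original problem that involves no mixing time and has the best possible constant.

**Related Work.** The relaxation is due to Whittle [2]. For general two-state channels, Liu and Zhao [3] proved threshold optimality and computed the index under both discounted and average reward. A recent general framework is [5]. For identical positively correlated channels without collision penalties, a round-robin myopic policy is optimal [6]–[8].

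For heterogeneous channels, the best published guarantee we know that is uniform in the transition probabilities is that of Guha, Munagala and Shi [4]. Their policy earns a fraction $1/(2+\epsilon)$ of the relaxed bound and allows unequal rewards. They extend the factor-two analysis to multiple plays, and for $L=1$ they give instances on which the best possible fraction tends to $1-1/e$.

Other guarantees are asymptotic or depend on the dynamics. Asymptotic optimality of the index policy is known under attractor or recurrence conditions [9], [10]. Other policies have per-arm gaps of order $N^{-1/2}$, up to logarithms, for identical [11] and heterogeneous [12], [13] finite-state arms, with constants that depend on mixing. Faster rates are available under further assumptions [14].

We borrow several ideas. Our single-channel policy applies the round-robin rule of [6]–[8] to probability mass instead of channels. Serving arms in a fixed order appears in [11], and holding an acceptance probability constant by tracking a distribution appears in [15]. The number $1-\delta(N,L)$ is the correlation gap of the uniform matroid, known from static allocation problems [16], [17]. Our extremal examples follow the slowly varying instance of [4].

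**Contributions.** All results assume the model of Section II.

1. We extend threshold optimality to a channel with an arbitrary set of blocked slots and a prescribed transmission probability in the other slots. Blocking does not raise its long-run number of collisions per slot (Theorem 1).
2. We give a feasible policy within $\delta(N,L)$ of the relaxed bound, for all $N$, $L$ and $\gamma$ (Theorem 2).
3. We show that $\delta(N,L)$ is the exact worst-case additive cost of decoupling (Theorem 3).
4. For $L=1$ and $\gamma=0$, we raise the ratio $1/2$ of [4] to the optimal $1-1/e$ when rewards are equal, as they are in [1] (Theorem 4).

The guarantees are for the policies constructed here. We make no claim about the Whittle index policy itself.

**Organization.** Section II gives the model. Section III treats one channel under blocking, and Section IV treats the full problem. Section V concludes. Complete proofs are in the appendices.

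## II. System Model

Slots are numbered $t=1,2,\dots$. We write $X_i(t)=1$ if the PU occupies channel $i\in[N]$ in slot $t$, and $X_i(t)=0$ if the channel is free.

**Assumption 1.** Each $X_i$ is a stationary Markov chain that moves from 1 to 0 with probability $\alpha_i>0$ and from 0 to 1 with probability $\beta_i>0$. The SU knows these probabilities, and $\rho_i=1-\alpha_i-\beta_i\ge0$.

**Assumption 2.** The chains $X_1,\dots,X_N$ are independent.

Channel $i$ is free with probability $p_i=\alpha_i/(\alpha_i+\beta_i)$, and $\beta_i=(1-p_i)(1-\rho_i)$. The model of [1] is the case $\alpha_i=\beta_i=q_i<1/2$.

**Sensing and Collision Model.** The SU sets $u_i(t)=1$ to transmit on channel $i$, and $u_i(t)=0$ otherwise. A transmission succeeds if $X_i(t)=0$ and collides if $X_i(t)=1$. Its outcome is known before slot $t+1$, and nothing else is observed. Policies may be randomized.

**Throughput and Collision Penalties.** A success earns 1 and a collision costs $\gamma\ge0$. With the normalization of [1], the reward of a policy is

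$$J_T=\frac1{LT}\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N u_i(t)\big(1-(1+\gamma)X_i(t)\big),\qquad J=\liminf_{T\to\infty}J_T .$$

**Spectrum Access Constraints.** The budget $L$ is an integer with $1\le L\le N$.

> **Problem 1.** Maximize $J$ subject to $\sum_i u_i(t)\le L$ in every slot.

Let $J^*$ be the value of Problem 1. Let $\bar J\ge J^*$ be the value of the relaxation, in which the constraint is replaced by $\limsup_T T^{-1}\mathbb E\sum_{t\le T}\sum_i u_i(t)\le L$. We call $\bar J-J^*$ the *cost of decoupling*.

## III. Solving the Decoupled Problem under Blocking

We consider one channel and drop its index.

**States.** Let $\Delta(t)$ be the number of slots since the last collision, with $\Delta(t)=\infty$ if there has been none. While the SU stays silent after a collision, $\Delta(t)$ is the AoI of [1]. Put

$$b(k)=1-p+p\rho^k,\qquad b(\infty)=1-p .$$

Given the SU's history, the channels remain independent, and each is conditioned only on its own observations. The Markov property gives the following fact.

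**(F)** If the SU has not transmitted since the last collision, or has never transmitted, the channel is busy with conditional probability $b(\Delta(t))$. If its last transmission was a success $k$ slots ago, this probability is $(1-p)(1-\rho^k)\le b(\Delta(t))$.

**Collisions.** Let $z_t$ be the probability of a collision in slot $t$, and let $B_t=\sum_{s\le t}z_s$. Both are zero for $t\le0$. For $H\in\{1,2,\dots,\infty\}$ define

$$w_k=b(k)-b(k+1),\qquad \Gamma_H=\sum_{k<H}kw_k=\sum_{k<H}\big(b(k)-b(H)\big),$$

$$a_H(y)=1-p-(1-y)\,b(H).$$

Sums over $k<H$ start at $k=1$. Note that $w_k\ge0$ and $\sum_k w_k\le1$.

**Lemma 1.** *If a policy transmits in slot $t$ with probability $y$, then for every $H\le\infty$,*

$$z_t+\sum_{k<H}\big(b(k)-b(H)\big)z_{t-k}\ \ge\ a_H(y).\tag{1}$$

*Equivalently,*

$$B_t\ \ge\ a_H(y)+\Big(1-\sum_{k<H}w_k\Big)B_{t-1}+\sum_{k<H}w_kB_{t-1-k}.\tag{2}$$

*Proof.* A busy slot is either a collision or a slot in which the SU is silent, and (F) bounds the probability of the latter. See Appendix A. ∎

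The threshold policy of [1] with threshold $H$ retries $H$ slots after a collision and then transmits until the next collision. Put $v_H=p(1-\rho^H)$. A cycle between collisions contains $v_H/\beta$ successes on average and has mean length $H+v_H/\beta$. The success, collision and transmission rates are therefore (cf. [4, Lemma 2.5])

$$s(H)=\frac{v_H}{v_H+H\beta},\qquad c(H)=\frac{\beta}{v_H+H\beta},\qquad x(H)=s(H)+c(H).\tag{3}$$

Define the *collision curve*

$$m(x)=\sup_{1\le H<\infty}\frac{a_H(x)}{1+\Gamma_H},\qquad 0\le x\le1.\tag{4}$$

The next lemma restates the known solution of the relaxation [1], [3], [4] in the form we need.

**Lemma 2.** *The least collision rate at transmission rate $x$ is $m(x)$. It is attained by silence if $x=0$, and otherwise by a random choice between two consecutive thresholds. Moreover,*

$$\bar J=\frac1L\max\Big\{\sum_{i}\big(x_i-(1+\gamma)m_i(x_i)\big):\ x\in[0,1]^N,\ \sum_ix_i\le L\Big\}.\tag{5}$$

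*Proof.* Sum (1) over time and compare with (3). See Appendix B. ∎

**Blocking.** Now fix an arbitrary set of *open* slots. The SU cannot transmit in the other slots, which are *blocked*. The following policy keeps its probability of requesting access equal to $x$, whatever the set of open slots.

**Definition 1 (Tracking threshold policy).** The channel is either *on* ($U=1$) or *waiting* ($U=0$). The SU stores a table $\mu$ of masses indexed by AoI. Initially $U=1$ with probability $x$, $\Delta=\infty$, and $\mu$ has mass $1-x$ at $\infty$. In an open slot, the SU takes these steps.

1. Compute $z=1-p-\sum_k\mu(k)b(k)$.
2. If $U=1$, transmit. On a collision, set $U=0$ and $\Delta=0$.
3. Add mass $z$ to $\mu$ at AoI 0. Then remove total mass $z$ from $\mu$, largest AoI first.
4. If $U=0$, set $U=1$ with probability equal to the fraction of $\mu(\Delta)$ just removed.

At the end of every slot, open or blocked, $\Delta$ and all AoI values in the table increase by one.

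As in [1], a channel that is on stays on until it collides, and a waiting channel turns on when its AoI passes a threshold. Here the threshold moves, and the decision is randomized at the threshold itself. The table depends only on which past slots were open. We write $U(t)$ for the value of $U$ at the start of slot $t$.

> **Theorem 1.** For every $x\in[0,1]$ and every set of open slots, the tracking threshold policy has the following properties.
>
> (i) $\mathbb P(U(t)=1)=x$ for all $t$.
>
> (ii) $B_T\le m(x)\,T+1$ for all $T$.
>
> (iii) For every $T$, it minimizes $B_T$ among all policies that transmit with probability at least $x$ in each open slot, including policies that know the open slots in advance.

*Proof.* In each open slot, the policy satisfies (2) with equality for some $H$. The right side of (2) is a constant plus an average of earlier values of $B$, so upper and lower bounds both propagate by induction. See Appendix C. ∎

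If all slots are open, the policy attains the collision curve, and so it attains the optimal value of the decoupled problem of [1] for a suitable $x$. Part (ii) says that the same bound on collisions survives arbitrary blocking, although blocking makes the SU's information stale.

## IV. Spectrum Access Policies

### A. Priority Tracking Policy

We run one tracking policy on each channel and resolve conflicts by a fixed order.

> **Algorithm 1: Priority Tracking**
>
> **Input:** budget $L$ and rates $x\in[0,1]^N$.
>
> **Initialization:** start the policy of Definition 1 with rate $x_i$ on each channel $i$, using independent randomness.
>
> **In each slot $t$:** declare the slot open for channel $i$ if $\sum_{j<i}U_j(t)<L$, and blocked otherwise. Then execute one slot of each channel's policy.

Exactly $\min\{L,\sum_iU_i(t)\}$ channels transmit, so the policy is feasible. Each table is a first-in, first-out queue that gains at most one entry per slot. The sum in step 1 can be updated recursively because $b(k)$ is affine in $\rho^k$. The algorithm thus needs $O(N)$ amortized table operations per slot.

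> **Theorem 2.** Let $K$ be a sum of independent Bernoulli variables with means $x_1,\dots,x_N$. For every $T$, Algorithm 1 satisfies
>
> $$L\,J_T\ \ge\ \mathbb E\min\{K,L\}-(1+\gamma)\sum_im_i(x_i)-\frac{(1+\gamma)N}{T}.\tag{6}$$
>
> If $x$ attains the maximum in (5), then
>
> $$J\ \ge\ \bar J-\frac{\mathbb E(K-L)^+}{L}\ \ge\ \bar J-\delta(N,L),\tag{7}$$
>
> where
>
> $$\delta(N,L)=\binom NL\Big(\frac LN\Big)^{L}\Big(1-\frac LN\Big)^{N-L+1}\le\frac{L^Le^{-L}}{L!}<\frac1{\sqrt{2\pi L}}.$$

*Proof.* Channel $i$ is blocked only by earlier channels, so Theorem 1 applies conditionally on them. Part (i) makes the requests in each slot independent, and part (ii) bounds the collisions. See Appendix D. ∎

The constant $\delta(N,L)$ depends on neither the transition probabilities nor $\gamma$. It tends to zero as $L\to\infty$, uniformly in $N$. No smaller constant can replace it in (7), for any policy.

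> **Theorem 3.** Fix $1\le L\le N$ and $\gamma\ge0$. Over all systems satisfying Assumptions 1 and 2,
>
> $$\sup\,(\bar J-J^*)=\delta(N,L).$$
>
> If $N=2L$, the supremum is unchanged when restricted to the symmetric channels of [1].

*Proof.* Theorem 2 gives the upper bound. Slowly varying channels that are free with probability $L/N$ give the lower bound. See Appendix D. ∎

### B. Accessing One Channel per Slot

The bound (7) is additive, so it says little when $\bar J$ is small. For $L=1$ and $\gamma=0$, we also determine the worst-case ratio.

Let $x$ attain the maximum in (5), and put $c_i=m_i(x_i)$. The *weighted search policy* stays on its current channel until it collides. In slot 1 and after each collision, it selects channel $i$ with probability $f_i=c_i/\sum_jc_j$. This is the "Check Empty + Random" baseline of [1], with weights taken from the decoupled thresholds.

> **Theorem 4.** If $L=1$ and $\gamma=0$, the weighted search policy satisfies $J\ge(1-1/e)\bar J$. Over all $N$ and all systems satisfying Assumptions 1 and 2, $\inf J^*/\bar J=1-1/e$.

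*Proof.* We construct a nonnegative product function of the hidden occupancies whose mean is 1 in every slot. Its expected sum between consecutive collisions is large, so collisions must be rare. See Appendix E. ∎

## V. Conclusion

For independent, nonnegatively correlated two-state channels, AoI thresholds can be adapted to arbitrary blocking without raising the long-run number of collisions per slot. This turns the decoupled solution into a feasible policy and shows that the worst-case cost of decoupling is exactly $\delta(N,L)$.

We leave three questions open: 1) the exact cost for symmetric channels when $N\ne2L$, 2) the exact ratio when $L>1$ or rewards are unequal, and 3) guarantees for correlated channels, where blocking is no longer independent of the blocked channel.

## References

[1] H. Nam, V. Tripathi, and D. J. Love, "Using age of information for throughput optimal spectrum sharing," arXiv:2509.18465, 2025.

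[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010.

[4] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010. Numbering follows arXiv:0711.3861.

[5] J. Niño-Mora, "Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis," arXiv:2607.22557, 2026.

[6] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, 2008.

[7] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

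[8] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," in *Proc. Allerton Conf.*, 2009.

[9] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, no. 3, 1990.

[10] W. Ouyang, A. Eryilmaz, and N. B. Shroff, "Asymptotically optimal downlink scheduling over Markovian fading channels," in *Proc. IEEE INFOCOM*, 2012.

[11] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits," arXiv:2402.05689, 2024.

[12] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

[13] D. Narasimha and N. Gast, "Model predictive control is almost optimal for heterogeneous restless multi-armed bandits," arXiv:2511.08097, 2025.

[14] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

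[15] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, vol. 43, no. 2, 2014.

[16] Q. Yan, "Mechanism design via correlation gap," in *Proc. ACM-SIAM SODA*, 2011.

[17] D. Kashaev and R. Santiago, "A simple optimal contention resolution scheme for uniform matroids," *Theoret. Comput. Sci.*, vol. 940, 2023.

[18] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, no. 3, 1956.

## Appendix A. Proof of Lemma 1: The Collision Inequality

By stationarity and (F),

$$1-p=z_t+\mathbb P\big(u(t)=0,\ X(t)=1\big)\le z_t+\mathbb E\big[(1-u(t))\,b(\Delta(t))\big].$$

Since $b$ is nonincreasing,

$$b(\Delta)\le b(H)+\sum_{k<H}\big(b(k)-b(H)\big)\mathbf 1\{\Delta=k\}.$$

The event $\Delta(t)=k$ requires a collision in slot $t-k$, so its probability is at most $z_{t-k}$. This proves (1).

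Next, $b(k)-b(H)=\sum_{k\le j<H}w_j$. Exchanging the order of summation gives

$$\sum_{k<H}\big(b(k)-b(H)\big)z_{t-k}=\sum_{j<H}w_j\,(B_{t-1}-B_{t-1-j}).$$

Together with $z_t=B_t-B_{t-1}$, this shows that (2) is a rearrangement of (1). ∎

## Appendix B. Proof of Lemma 2: The Relaxed Bound

Let $x^T$ be the average transmission probability of a policy over slots $1,\dots,T$. Summing (1) over these slots gives $(1+\Gamma_H)B_T\ge T\,a_H(x^T)$ for every finite $H$. Hence

$$B_T\ge T\,m(x^T).\tag{8}$$

As a supremum of affine functions, $m$ is lower semicontinuous. A policy with transmission rate $x$ therefore has collision rate at least $m(x)$.

For attainment, (3) gives $1-x(H)=(H-1)c(H)$ and

$$1+\sum_{k<H}b(k)=H(1-p)+\frac{p(1-\rho^H)}{1-\rho}=\frac{1-p}{c(H)}.$$

Applying these two identities at $H$ and at $H+1$ yields

$$(1+\Gamma_H)\,c(H)=a_H(x(H)),\qquad(1+\Gamma_H)\,c(H+1)=a_H(x(H+1)).$$

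Since $x(1)=1$ and $x(H)\to0$, each $x\in(0,1]$ lies between $x(H+1)$ and $x(H)$ for some $H$. A suitable initial random choice between these thresholds has transmission rate $x$ and collision rate $a_H(x)/(1+\Gamma_H)\le m(x)$. By (8), equality holds. For $x=0$ we have $a_H(0)=-p\rho^H$, so $m(0)=0$.

Using these policies on all channels shows that $\bar J$ is at least the right side of (5). The maximum there exists by semicontinuity and compactness.

Conversely, take any policy that is feasible for the relaxation. Fact (F), and hence (8), holds on each channel. Therefore

$$L\,J_T\le\sum_i\big(x_i^T-(1+\gamma)m_i(x_i^T)\big).$$

Along a subsequence, $(x_i^T)_i$ converges to a vector with sum at most $L$. Semicontinuity then bounds $J$ by the right side of (5). ∎

## Appendix C. Proof of Theorem 1: Thresholds under Blocking

Let $\mu_t$ be the table at the start of slot $t$. It is deterministic once the open slots are fixed.

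**Part (i).** We show by induction that

$$\mathbb P\big(U(t)=0,\ \Delta(t)=k\big)=\mu_t(k)\quad\text{for all }k\le\infty,\qquad\sum_k\mu_t(k)=1-x.\tag{9}$$

This holds at $t=1$. A blocked slot shifts both sides by one unit of AoI, so it preserves (9).

Suppose slot $t$ is open. A waiting channel has not been used since its last collision, or has never been used. By (F) and (9), the channel is both waiting and busy with probability $\sum_k\mu_t(k)b(k)$. Hence

$$z_t=1-p-\sum_k\mu_t(k)\,b(k).\tag{10}$$

So the number $z$ in step 1 is the true collision probability. In particular, $0\le z\le x$.

Step 2 moves probability $z$ into the waiting state with AoI 0, which matches the mass added in step 3. Step 4 removes from each waiting state exactly the probability that step 3 removes from the table. The total mass returns to $1-x$. This proves (9), and hence (i).

**Equality in Lemma 1.** Let slot $t$ be open. If $x<1$, let $H_t\le\infty$ be the largest AoI with $\mu_t(H_t)>0$. Mass is removed oldest first, so no younger entry has lost any mass. Thus $\mu_t(k)=z_{t-k}$ for $k<H_t$, and $\mu_t(k)=0$ for $k>H_t$. It follows that

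$$\sum_k\mu_t(k)b(k)=(1-x)\,b(H_t)+\sum_{k<H_t}\big(b(k)-b(H_t)\big)z_{t-k}.$$

If $x=1$, the table is empty and the same identity holds with $H_t=1$. By (10), equality holds in (1) for $H=H_t$ and $y=x$. Therefore

$$B_t=a_{H_t}(x)+\Big(1-\sum_{k<H_t}w_k\Big)B_{t-1}+\sum_{k<H_t}w_kB_{t-1-k}.\tag{11}$$

The coefficients of the $B$ terms on the right are nonnegative and sum to one.

**Part (ii).** Write $m=m(x)\ge0$. We prove $B_t\le mt+1$ for $t\ge0$ by induction, starting from $B_0=0$.

*Case 1: slot $t$ is blocked.* Then $B_t=B_{t-1}\le mt+1$.

*Case 2: slot $t$ is open and $H_t=\infty$.* The total mass removed before slot $t$ is $B_{t-1}$, and it has not exhausted the initial mass $1-x$. Hence $B_t=B_{t-1}+z_t\le(1-x)+x=1$.

*Case 3: slot $t$ is open and $H=H_t$ is finite.* Then $H\le t$, so all time indices in (11) are nonnegative. By (4), $a_H(x)\le m(1+\Gamma_H)$. The induction hypothesis gives

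$$B_t\le m(1+\Gamma_H)+m(t-1)+1-m\sum_{k<H}kw_k=mt+1 .$$

**Part (iii).** Let $B'_t$ belong to a competing policy. We have $B'_s=B_s=0$ for $s\le0$. Suppose that $B'_s\ge B_s$ for all $s<t$.

If slot $t$ is blocked, then $B'_t\ge B'_{t-1}\ge B_{t-1}=B_t$. If it is open, the competitor transmits with some probability $y\ge x$, and $a_{H_t}(y)\ge a_{H_t}(x)$. Apply (2) to the competitor with $H=H_t$, and compare term by term with (11). This gives $B'_t\ge B_t$. ∎

## Appendix D. Proofs of Theorems 2 and 3: The Cost of Decoupling

**Independence of the requests.** Let $\mathcal G_i$ be the $\sigma$-field generated by the entire occupancy paths and the private randomness of channels $1,\dots,i$. By induction on $i$, the whole process $U_i$ is $\mathcal G_i$-measurable. The set of slots that are open for channel $i$ is therefore $\mathcal G_{i-1}$-measurable.

The path and private randomness of channel $i$ are independent of $\mathcal G_{i-1}$. We may thus apply Theorem 1 conditionally on $\mathcal G_{i-1}$. Part (i) gives

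$$\mathbb P\big(U_i(t)=1\mid\mathcal G_{i-1}\big)=x_i .$$

For each fixed $t$, the variables $U_1(t),\dots,U_N(t)$ are consequently independent, with means $x_i$. The expected number of transmissions in every slot is $\mathbb E\min\{K,L\}$.

By part (ii), the expected number of collisions in $T$ slots is at most $T\sum_im_i(x_i)+N$. The total reward equals the number of transmissions minus $1+\gamma$ times the number of collisions. This proves (6). The first inequality in (7) follows from $\mathbb E\min\{K,L\}=\sum_ix_i-\mathbb E(K-L)^+$.

**The constant.** We use a theorem of Hoeffding [18]: if $K$ is a sum of $N$ independent Bernoulli variables and $g$ is convex, then $\mathbb Eg(K)\le\mathbb Eg(K')$, where $K'\sim\mathrm{Bin}(N,\mathbb EK/N)$.

Let $Z\sim\mathrm{Bin}(N,L/N)$ and $P_k=\mathbb P(Z=k)$. The function $(k-L)^+$ is convex and nondecreasing, and $\mathbb EK\le L$. Hence $\mathbb E(K-L)^+\le\mathbb E(Z-L)^+$. Summing the identity

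$$(k-L)P_k=\Big(1-\frac LN\Big)\big(kP_k-(k+1)P_{k+1}\big)$$

over $k\ge L$ gives

$$\mathbb E(Z-L)^+=L\Big(1-\frac LN\Big)P_L=L\,\delta(N,L).\tag{12}$$

This completes the proof of (7).

Appending a trial of probability zero and applying Hoeffding's theorem again shows that $\delta(N,L)\le\delta(N+1,L)$. The limit as $N\to\infty$ is $L^Le^{-L}/L!$, which is less than $1/\sqrt{2\pi L}$ by Stirling's inequality. Theorem 2 follows. ∎

**Tightness.** Theorem 2 gives $0\le\bar J-J^*\le\delta(N,L)$. This settles $L=N$, where $\delta=0$.

For $L<N$, take identical channels with $p=L/N$, $\alpha=\varepsilon p$ and $\beta=\varepsilon(1-p)$, where $0<\varepsilon<1$. The number of free channels in any slot has the law of $Z$. No feasible policy delivers more than $\mathbb E\min\{Z,L\}$ packets per slot. By (12),

$$J^*\le1-\delta(N,L).$$

For the relaxation, take $H=\lceil\varepsilon^{-1/2}\rceil$ and let $\varepsilon\to0$. Since $H\varepsilon\to0$, we have $v_H/(H\beta)\to p/(1-p)$. By (3), $s(H)\to p$ and $c(H)\le1/H\to0$, so $x(H)\to p$.

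On each channel, use this threshold with probability $\min\{1,p/x(H)\}$, and otherwise stay silent. The total transmission rate is at most $Np=L$, and the reward tends to $Np/L=1$. Hence $\liminf_{\varepsilon\to0}(\bar J-J^*)\ge\delta(N,L)$.

If $N=2L$, these channels are symmetric, with $q=\varepsilon/2$. Theorem 3 follows. ∎

## Appendix E. Proof of Theorem 4: The Exact Ratio

Put $s_i=x_i-c_i$ and $S=\sum_is_i=\bar J>0$. The constraint in (5) gives $\sum_ic_i\le1-S$.

**Step 1: inequalities for one channel.** Drop the index $i$, and define

$$A(s)=\frac{s(1-p)}{(1-s)\,p}.$$

We claim that

$$0\le s\le p,\qquad\frac{cp}{\beta}\ge s,\qquad\frac{cp}{\beta}\big(1-\rho A(s)\big)\ge\frac s2.\tag{13}$$

The first inequality holds because a success requires a free slot. It implies $0\le A(s)\le1$.

For a single threshold $H$, (3) gives

$$\frac{cp}{\beta}=\frac{s}{1-\rho^H},\qquad\rho A(s)=\frac1H\sum_{k=1}^H\rho^k\le\frac{1+\rho^H}2,$$

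where the last step uses convexity of $k\mapsto\rho^k$. The other two inequalities in (13) follow in this case. They are trivial for silence.

By Lemma 2, it remains to check that they are preserved under mixtures. The second is linear in $(s,c)$. The third reads

$$c\ge\frac{\beta s}{2p\,(1-\rho A(s))}.$$

Its right side is convex on $[0,p]$, as a product of nonnegative nondecreasing convex functions. This proves (13).

In particular, $\sum_ic_i>0$. So the policy is well defined, $S<1$, and $f_i\ge c_i/(1-S)$.

**Step 2: a product function.** Fix $\theta\in[0,1]^N$ and put

$$F_i(t)=1-\theta_i+\frac{\theta_iX_i(t)}{1-p_i},\qquad F(t)=\prod_iF_i(t).$$

These variables are nonnegative and bounded. By stationarity and independence, $\mathbb EF(t)=1$.

Divide time into *attempts*. An attempt begins with a random selection of a channel and ends with the next collision. Condition on the history just before an attempt that begins in slot $t$. Each channel is then either unused or was last seen busy. By (F), the channels are independent, and channel $i$ is free in slot $t$ with some probability $\omega_i\le p_i$.

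Under this conditioning, for all $k\ge0$,

$$\mathbb EF_i(t+k)=1+\theta_i\,\frac{(p_i-\omega_i)\rho_i^k}{1-p_i}\ge1.\tag{14}$$

With probability $f_i\omega_i$, channel $i$ is selected and is free in slot $t$. The attempt then continues for a geometric number of further slots, with mean $1/\beta_i$. Channel $i$ is busy only in the last of them. The expected sum of $F_i$ over these further slots is

$$\frac{1-\theta_i}{\beta_i}+\frac{\theta_i}{1-p_i}=\frac{1-\theta_i\rho_i}{\beta_i}.$$

The length of this attempt depends only on channel $i$. By independence and (14), including the factors $F_j$ with $j\ne i$ cannot decrease the expected sum. The conditional expected sum of $F$ over the whole attempt is therefore at least

$$\Psi=\min_{0\le\omega_i\le p_i}\left\{\prod_i\Big(1+\theta_i\frac{p_i-\omega_i}{1-p_i}\Big)+\sum_i f_i\,\omega_i\,\frac{1-\theta_i\rho_i}{\beta_i}\right\}.\tag{15}$$

Let $n_T$ be the number of attempts that begin in slots $1,\dots,T$. The last of them extends beyond slot $T$ by at most $\max_i1/\beta_i$ slots in expectation. Summing over attempts gives

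$$\Psi\,\mathbb En_T\le\sum_{t\le T}\mathbb EF(t)+O(1)=T+O(1).$$

The SU transmits in every slot and has at most $n_T$ collisions by slot $T$. Hence

$$J\ge1-1/\Psi.\tag{16}$$

**Step 3: bounding $\Psi$.** Take $\tau\in[0,1]$ and $M>0$, and set $\theta_i=\tau A_i(s_i)$. Apply the inequality $y\ge M(1-\ln M+\ln y)$ to the product in (15). The expression in braces is then at least $M(1-\ln M)+\sum_ig_i(\omega_i)$, where

$$g_i(\omega)=M\ln\Big(1+\theta_i\frac{p_i-\omega}{1-p_i}\Big)+f_i\,\omega\,\frac{1-\theta_i\rho_i}{\beta_i}.$$

Each $g_i$ is concave, so its minimum on $[0,p_i]$ is at an endpoint. By concavity of the logarithm,

$$g_i(0)=M\ln\Big(1+\frac{\tau s_i}{1-s_i}\Big)\ge M\tau\ln\frac1{1-s_i}\ge M\tau s_i .$$

Combining the last two inequalities of (13) with weights $1-\tau$ and $\tau$ gives

$$g_i(p_i)\ge\frac1{1-S}\cdot\frac{c_ip_i}{\beta_i}\big(1-\tau\rho_iA_i(s_i)\big)\ge\frac{(1-\tau/2)\,s_i}{1-S}.$$

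Therefore

$$\Psi\ge M(1-\ln M)+S\min\Big\{M\tau,\ \frac{1-\tau/2}{1-S}\Big\}.\tag{17}$$

**Step 4: choosing $M$ and $\tau$.** Let $\kappa=1-1/e$. By (16), it suffices to obtain $\Psi\ge1/(1-\kappa S)$.

*Case 1: $S\le1/2$.* Take $M=1$ and $\tau=1/(3/2-S)$. Both terms in the minimum in (17) equal $\tau$. Thus $\Psi\ge1/(1-2S/3)$, which suffices because $2/3>\kappa$.

In the other two cases take $\tau=1$. Then (17) gives

$$\Psi\ge M(1+S-\ln M)\qquad\text{whenever }2M(1-S)\le1.\tag{18}$$

*Case 2: $S\ge4/5$.* The function $2e^S(1-S)$ is decreasing, and it is less than $0.9$ at $S=4/5$. We may therefore take $M=e^S$ in (18), which gives $\Psi\ge e^S$. By concavity, $1-e^{-S}\ge\kappa S$ on $[0,1]$, as required.

*Case 3: $1/2\le S\le4/5$.* We use a constant $M$ on each of three intervals. The condition in (18) holds throughout each interval. The bound in (18) is affine in $S$, while $1/(1-\kappa S)$ is convex, so it suffices to compare them at the endpoints.

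| Interval for $S$ | $M$ | Bound (18) at endpoints, rounded down | $1/(1-\kappa S)$ at endpoints, rounded up |
|---|---|---|---|
| $[1/2,\,4/7]$ | $1$ | $1.500,\ 1.571$ | $1.463,\ 1.566$ |
| $[4/7,\,2/3]$ | $7/6$ | $1.653,\ 1.764$ | $1.566,\ 1.729$ |
| $[2/3,\,4/5]$ | $3/2$ | $1.891,\ 2.091$ | $1.729,\ 2.024$ |

This proves $J\ge(1-1/e)\bar J$ in all cases.

**Step 5: tightness.** For $L=1$, the examples of Appendix D have $J^*\le1-(1-1/N)^N$, while $\bar J\to1$ as $\varepsilon\to0$. Letting $N\to\infty$ gives $\inf J^*/\bar J\le1-1/e$. ∎
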